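# When Can Attention Undo Over-smoothing? Exact Rates for Randomly Weighted BERT with Freely Chosen Graphs at Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-smoothing in Transformers is usually studied through worst-case norm bounds, or with all parameters random. Neither approach determines what an attention graph can achieve once it adapts to the rest of the network. We answer this question for a post-normalization ReLU BERT of large width $d$, with a fixed number of heads, zero biases, and Gaussian value, output and feed-forward weights. The attention matrices may be chosen after all these weights are seen.

For depth $L=O(\log d)$ and a mild condition on the input embeddings, the largest attainable distance between tokens is
$$\min\{1,\ \max(\rho^L,\ v^L/\sqrt d)\},$$
up to an arbitrarily small power of $d$. Here $\rho\le1$ is the mean-field rate. The rate $v\ge\rho$ is explicit and differs between shared and unshared attention. If $v<1$, every admissible graph over-smooths exponentially. If $v>1$, every admissible graph over-smooths before depth $\log d/(2\log v)$, while just beyond this depth suitable graphs restore constant token diversity. The matching constructions use polynomially long sentences of two repeated words and freely chosen attention matrices, not necessarily of query–key form.

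## 1 Introduction

The token representations of BERT (Devlin et al., 2019) become similar in its upper layers. Shi et al. (2022) explain this by reading each attention matrix as the normalized adjacency matrix of a graph. They bound the one-block growth of the distance to the token-uniform subspace by
$$\frac{(1+s^2)(1+\sqrt\lambda\,hs)}{\sigma_1\sigma_2}.\tag{1}$$
Here $h$ is the number of heads, $s$ bounds the singular values of the weights, $\lambda$ measures the contraction of the graph, and $\sigma_1,\sigma_2$ are the standard deviations in the two layer normalizations. They leave open what happens when (1) exceeds one. They also find experimentally that upper layers can share their attention matrices, whereas sharing across all layers hurts.

Bound (1) adds the residual branch and the heads by the triangle inequality. Theories of random initialization add them as orthogonal vectors, which gives a much smaller rate. These theories require the graph to know nothing about later layers. A learned graph, however, is trained through those layers.

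We therefore keep the other weights random and optimize over the graphs. Both ways of adding turn out to be exact, at different depths. Graphs can align the contributions of exponentially many paths, at a one-time cost of $1/\sqrt d$. After logarithmically many layers, the gain outweighs this cost.

Our contributions, all for the model of Section 2.1 at depth $O(\log d)$, are as follows. (*i*) We bound token diversity simultaneously for all admissible graphs and all sentence lengths, which covers arbitrarily trained queries and keys. (*ii*) We construct graphs on long two-word sentences that attain the bound. This gives a sharp threshold, and a sharp depth, for reversing over-smoothing. (*iii*) We determine the exact effect of sharing attention across layers on this rate.

## 2 Related Work

### 2.1 Transformer Block and Self-Attention

We use zero biases, and layer normalization with unit gain and no numerical offset. Centered vectors form a space of dimension $m=d-1$, on which Gaussian weights remain Gaussian. After rescaling, tokens are unit row vectors in $\mathbb R^m$. Block $l$ computes
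$$u_i=x_i^{l-1}+\sum_{k=1}^h\sum_{j=1}^n\hat A^{l,k}_{ij}\,x_j^{l-1}W_{l,k},\qquad x_i^l=\frac{f_l(u_i)}{|f_l(u_i)|},$$
where
$$W_{l,k}=\sqrt{a/h}\;V_{l,k}O_{l,k},\qquad f_l(u)=u+\sqrt{2b}\,\mathrm{ReLU}(uU_l)\,U_l'.$$
The first normalization can be omitted because $f_l$ is positively homogeneous. We assign an arbitrary unit vector to $0/|0|$.

The matrices $V,O,U,U'$ have sizes $m\times(d/h)$, $(d/h)\times m$, $m\times N$ and $N\times m$. They are independent and *normalized Gaussian*: their entries are independent centered Gaussians with variance one over the number of columns. We fix $a,b>0$, $h$ and $N/d$, and let $d\to\infty$. For identical tokens, $\sigma_1^2\approx1+a$ and $\sigma_2^2\approx1+b$.

Inputs come from a deterministic vocabulary of at most $d^K$ unit vectors, where $K$ is any constant. Every sentence starts with a distinguished word $\bar x_0$, such as `[CLS]`. We assume $\langle x,\bar x_0\rangle\ge-c_0$ for all words $x$, where $c_0=c_0(a,b)>0$ is specified in Appendix A.4. Independent uniform embeddings satisfy this with high probability.

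### 2.2 Over-smoothing

Norm bounds for graph networks are due to Oono and Suzuki (2020), and (1) adapts them to BERT. Dong et al. (2021) prove rank collapse for pure attention through a path decomposition, which we also use. Wu et al. (2024) and Súkeník et al. (2026) show that suitable *value matrices* can prevent collapse. In our setting the values cannot be chosen.

Noci et al. (2022), Cowsik et al. (2024) and Giorlandino and Goldt (2025) study signal propagation at initialization. Fedorov et al. (2026), Koubbi et al. (2026) and Agazzi et al. (2026) derive stochastic depth limits, and Scardala et al. (2027) find an exact local clustering threshold in such a limit. None of these works lets attention adapt to the random weights of later layers.

We borrow several ideas. The ReLU correlation map is due to Cho and Saul (2009), and its $L^{-2}$ convergence rate appears in Hayou et al. (2019). Giryes et al. (2016) track Gaussian width through random layers. Counting activations that change sign is standard (Allen-Zhu et al., 2019). Our construction resembles gradient-based adversarial examples (Goodfellow et al., 2015; Bartlett et al., 2021), with the choice made separately for each class of paths.

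## 3 Does Over-smoothing Occur on Every Graph?

We measure diversity by $\Delta_L=\max_{i,j}|x_i^L-x_j^L|$. The average cosine similarity satisfies $\mathrm{CosSim}\ge1-\Delta_L^2/2$.

**Definition 1.** Fix $t\in(0,1]$. The attention matrices are *admissible* if
$$\hat A^{l,k}=(1-t)\,\mathbf 1e_1^\top+tP^{l,k}$$
with $P^{l,k}$ row-stochastic and, when $t<1$, token 1 attends only to itself. They are *shared* if they do not depend on $l$. Different heads may still use different matrices.

For $t=1$, **every** row-stochastic matrix is admissible. For $t<1$, token 1 is an attention sink and $t$ controls the contraction of the graph, as $\sqrt\lambda$ does in (1). Put
$$\rho=\sqrt{\frac{1+at^2}{1+a}}.$$

**Theorem 1.** *Fix $\varepsilon,K>0$ and a sentence of at most $d^K$ tokens. Suppose the admissible matrices of each block $l$ depend only on the weights of blocks $1,\dots,l$ and on independent randomness. With probability tending to one,*
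$$\Delta_L\le\min\{C/L,\ d^\varepsilon\rho^L\}\qquad\text{for all }1\le L\le K\log d.$$

All proofs are in Appendix A. With $t=1$, Theorem 1 covers randomly initialized attention with any mask, temperature or positional bias. To escape over-smoothing in this regime, a graph must depend on later layers.

## 4 Relationship between Attention Graphs and Paths

### 4.1 BERT vs Its Linearization

Let $\bar x_l$ be the layer-$l$ representation of the one-word sentence $\bar x_0$, and let $\Pi_l$ be the projection onto $\bar x_l^\perp$. A token with $\langle x,\bar x_l\rangle>0$ has the coordinate
$$z=\frac{x}{\langle x,\bar x_l\rangle}-\bar x_l\in\bar x_l^\perp,\qquad\text{so that}\qquad x=x(z):=\frac{\bar x_l+z}{\sqrt{1+|z|^2}}.$$
Set
$$\bar u_l=\bar x_{l-1}\Big(I+\sum_kW_{l,k}\Big),\qquad J_l=I+\sqrt{2b}\,U_l\,\mathrm{diag}(1[\bar u_lU_l>0])\,U_l',$$
$$B_{l,0}=\frac{\Pi_{l-1}J_l\Pi_l}{|f_l(\bar u_l)|},\qquad B_{l,k}=\frac{t\,\Pi_{l-1}W_{l,k}J_l\Pi_l}{|f_l(\bar u_l)|}.$$
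Let $\mathbf Z_l$ have the token coordinates as its rows. The nonlinear remainder $\mathbf E_l$ is defined by
$$\mathbf Z_l=\mathbf Z_{l-1}B_{l,0}+\sum_{k=1}^hP^{l,k}\mathbf Z_{l-1}B_{l,k}+\mathbf E_l.\tag{2}$$

### 4.2 Unshared Graphs vs Shared Graphs

A *path* from layer $s$ to layer $l$ is a sequence $(k_{s+1},\dots,k_l)\in\{0,\dots,h\}^{l-s}$, where $0$ denotes the residual branch. We group paths into *classes* on which the product of attention matrices is forced to agree.

- With unshared attention, each path is its own class.
- With shared attention, two paths are in the same class if deleting their zeros gives the same string.

For a class $\gamma$ of $|\gamma|$ paths, each with $j$ nonzero entries, define
$$M_\gamma^{s,l}=\sum_{\text{paths in }\gamma}B_{s+1,k_{s+1}}\cdots B_{l,k_l},\qquad\theta_\gamma^2=\frac{|\gamma|\,(at^2/h)^j}{(1+a)^{l-s}}.$$
For $s=l$ there is one class, with $M=\Pi_l$ and $\theta=1$.

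Let $\mathcal F_s$ be generated by the first $s$ blocks. We write *w.o.p.* (with overwhelming probability) when the failure probability is smaller than every power of $1/d$.

**Lemma 2.** *Let $s\le l\le K\log d$, and let $z\in\bar x_s^\perp$ be $\mathcal F_s$-measurable. W.o.p., uniformly over the classes,*
$$|zM_\gamma^{s,l}|=(1+o(1))\,\theta_\gamma|z|,\qquad\Big|z\sum_\gamma M_\gamma^{s,l}\Big|=(1+o(1))\,\rho^{l-s}|z|.$$

Over $r$ layers, $\sum_\gamma\theta_\gamma^2=\rho^{2r}$. Adapted graphs are governed instead by $S_r=\sum_\gamma\theta_\gamma$:

| Attention | Rate $v$ | $S_r$ | $v>1$ exactly when |
|---|---|---|---|
| Unshared | $\dfrac{1+t\sqrt{ah}}{\sqrt{1+a}}$ | $v^r$ | $t>\dfrac{\sqrt{1+a}-1}{\sqrt{ah}}$ |
| Shared | $\sqrt{\dfrac{1+at^2h}{1+a}}$ | $\Theta\big(v^r(r+1)^{1/4}\big)$ | $t>1/\sqrt h$ |

The first row is the binomial theorem. In the second row there are $h^j$ classes of size $\binom rj$. Hence $S_r=v^r\sum_j\sqrt{p_j}$, where $p$ is the binomial law with parameter $p_*=at^2h/(1+at^2h)$. The sum is at least $(\max_jp_j)^{-1/2}\ge c(r+1)^{1/4}$. Cauchy–Schwarz with weights $1+(j-rp_*)^2/(r+1)$ gives the matching upper bound.

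From now on, each statement applies to either family, with its own $v$.

## 5 Over-smoothing in BERT under Arbitrary Graphs

### 5.1 Theoretical Analysis

A graph may depend on later weights. However, the set of *all* tokens reachable at layer $l$ depends only on the first $l$ blocks. We track two measures of this set.

**Definition 2.** For a bounded set $T$, its *radius* and normalized *Gaussian width* are
$$r(T)=\sup_{x\in T}|x|,\qquad\omega(T)=m^{-1/2}\,\mathbb E\sup_{x\in T}|\langle x,G\rangle|,$$
where $G$ is a standard Gaussian vector.

Width is subadditive under Minkowski sums. It is also unchanged by taking the convex hull, so averaging over a graph does not increase it. The next three lemmas control the linear part of (2), its remainder, and a block far from collapse.

**Lemma 3.** *For a bounded $\mathcal F_s$-measurable set $T\subset\bar x_s^\perp$ and $M=M_\gamma^{s,l}$,*
$$\mathbb E\big[\omega(TM)\,1\{\|M\|_F\le2\sqrt m\,\theta_\gamma\}\mid\mathcal F_s\big]\le C\theta_\gamma\,\omega(T).$$
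*For $l\le K\log d$, the event in the indicator holds w.o.p.*

**Lemma 4.** *Let $Z\subset\bar x_{l-1}^\perp$ be $\mathcal F_{l-1}$-measurable, with $0\in Z$, $w=\omega(Z)$ and $D=r(Z)\le D_0$, a small constant. Let $\mathcal E$ and $Z^+$ consist of all possible rows of $\mathbf E_l$ and $\mathbf Z_l$ when the rows of $\mathbf Z_{l-1}$ lie in $Z$. Put $\eta(D)=C(D^{1/9}+d^{-1/5})$. There is an event $\mathcal A_l$, holding w.o.p., on which these sets are well defined and*
$$r(\mathcal E)\le\eta(D)D+Cw,\qquad r(Z^+)\le(\rho+\eta(D))D+Cw.\tag{3}$$
*Moreover,*
$$\mathbb E[\omega(\mathcal E)1_{\mathcal A_l}\mid\mathcal F_{l-1}]\le\eta(D)w+De^{-D^{-6/5}}.\tag{4}$$

The correlation map of the feed-forward layer is
$$\psi(\cos\alpha)=\cos\alpha+\frac b{1+b}\cdot\frac{\sin\alpha-\alpha\cos\alpha}\pi,\qquad\alpha\in[0,\pi].$$

**Lemma 5.** *Let $R\ni\bar x_{l-1}$ be an $\mathcal F_{l-1}$-measurable set of unit vectors. Suppose $\omega(R)$ is below a small constant and $\kappa=\inf_{x\in R}\langle x,\bar x_{l-1}\rangle\ge-c_0$. Let $R^+$ consist of all outputs of block $l$ on tokens from $R$. W.o.p.,*
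$$\omega(R^+)\le C\omega(R),\qquad\inf_{x\in R^+}\langle x,\bar x_l\rangle\ge\psi\big(\min\{\kappa,\sqrt{1+a}\,\kappa\}\big)-C\sqrt{\omega(R)}.$$

Together they give the upper bound.

**Theorem 6.** *Fix $\varepsilon,K>0$. With probability tending to one, the following holds simultaneously for all sentences over the vocabulary, all admissible matrices in the given family, and all $1\le L\le K\log d$:*
$$\Delta_L\le d^\varepsilon\max\{\rho^L,\ v^L/\sqrt d\}.$$
*In addition, $\Delta_L\le C/L$ whenever $v^L\le d^{1/2-\varepsilon}$.*

If $v<1$, over-smoothing is therefore exponential however the graphs are chosen. If $v>1$, it is still unavoidable up to depth $(1-\varepsilon)L_*$, where
$$L_*=\frac{\log d}{2\log v}.$$

### 5.2 The Role of Layer Normalization

Let $\bar s=\sqrt{a/h}$, the limiting root-mean-square singular value of one head. The unshared rate can be written as
$$v=\frac{\sqrt{1+b}\,(1+th\bar s)}{\sigma_1\sigma_2}.$$
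Thus the triangle inequality over heads in (1) is exact for adapted graphs, once the largest singular value is replaced by $\bar s$. The feed-forward gain cancels $\sigma_2$, so only $\sigma_1$ affects the rate.

**Remark.** Here $\sigma_1\sigma_2>1$ always, yet $v$ can exceed one. For unrestricted graphs ($t=1$), unshared attention has $v>1$ for every $h$, while shared attention has $v>1$ exactly when $h\ge2$. A single static graph, as in a graph convolutional network, cannot reverse over-smoothing at logarithmic depth. The next section shows that two can.

## 6 Method

### 6.1 Path Alignment

Let $g\sim N(0,I/m)$ be an independent linear classifier, and let $x'=x(z)$ be a second word. A *test sentence* consists of:

- token 1;
- $(h+1)^L$ *helper* copies of each of $\bar x_0$ and $x'$;
- any number of further *free* copies of these two words.

For $L=O(\log d)$, the number of helpers is polynomial in $d$. Give the free tokens arbitrary labels $\ell_i\in\{\pm1\}$. We build graphs under which $g$ predicts these labels.

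**Scoring.** For each class from layer $0$ to layer $L$, compute $a_\gamma=\langle zM_\gamma^{0,L},g\rangle$. Write $\varnothing$ for the class of the all-residual path.

**Assignment.** For each $\gamma\ne\varnothing$, take one unused helper of each word and name them $(+,\gamma)$ and $(-,\gamma)$. The copy of $x'$ is $(+,\gamma)$ if $a_\gamma>0$, and $(-,\gamma)$ otherwise. Each free token $i$ acts as $(\ell_i,\varnothing)$.

**Routing.** Each row of $P^{l,k}$ points to one token.

- In the unshared case, head $k$ of block $l$ sends $(\ell,\gamma)$ to $(\ell,\gamma')$, where $\gamma'$ is $\gamma$ with entry $l$ replaced by $k$.
- In the shared case, head $k$ sends $(\ell,\gamma)$ to $(\ell,k\gamma)$, provided the string $\gamma$ has length below $L$.

All remaining rows are self-loops. In both cases, tracing a path of class $\gamma\ne\varnothing$ backwards from free token $i$ ends at $(\ell_i,\gamma)$.

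### 6.2 Results and Analysis

**Theorem 7.** *Fix $\varepsilon,K>0$. There is $c>0$ such that the following holds for all large $d$ and $\varepsilon\log d\le L\le K\log d$.*

*(a) There is a deterministic two-word sentence of length $d^{O(1)}$ for which, with probability at least $1-\varepsilon$, some admissible matrices in the given family achieve*
$$\Delta_L\ge d^{-\varepsilon}\min\{1,\ \max(\rho^L,\ v^L/\sqrt d)\}.$$

*(b) Suppose $v>1$ and $L\ge(1+\varepsilon)L_*$. There is a deterministic word $x'$ with $|x'-\bar x_0|\le d^{-c}$ such that, with probability at least $1-\varepsilon$, every labelling of every test sentence is realized by admissible matrices in the given family:*
$$\ell_i\langle x_i^L,g\rangle\ge c\qquad\text{for all free tokens }i.$$

*(c) For unshared attention, the conclusion of (b) also holds for any word $x'$ whose cosine with $\bar x_0$ is a fixed number below one. The constant $c$ may depend on this number.*

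Part (a) matches Theorem 6. In part (b), suppose at least half the tokens are free and their labels are balanced. The input then has $\mathrm{CosSim}=1-o(1)$, while the output has $\mathrm{CosSim}$ bounded away from one. The graphs alone have reversed over-smoothing, and Theorem 6 shows that this is impossible before depth $(1-\varepsilon)L_*$.

For scale, the BERT-base initialization has $d=768$, $h=12$ and $a\approx0.094$. With $t=1$, the formula gives $L_*\approx4.9$ for unshared attention and $L_*\approx10$ for shared attention. These numbers only evaluate an asymptotic formula and are not guarantees at that width.

## 7 Conclusion

For wide ReLU BERT with random value, output and feed-forward weights, we determined the best token diversity that attention graphs can achieve at logarithmic depth. It follows the mean-field rate $\rho$ at first and the aligned rate $v$ afterwards. Sharing attention replaces $1+t\sqrt{ah}$ by $\sqrt{1+at^2h}$ in the latter.

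The upper bounds cover all trained queries and keys that produce admissible matrices. The lower bounds need long sentences and position-dependent attention matrices. We do not show that content-only query–key attention attains them, nor do we treat trained values or greater depths.

## A Proof

### A.1 Gaussian tools

Constants may depend on $a,b,h,t$ and $N/d$, and, in Sections A.4–A.6, on $\varepsilon$ and $K$. Write
$$\epsilon_d=\frac{\log d}{\sqrt d},\qquad\Phi(q)=\sqrt{q\log(e/q)}.$$
All ambient dimensions are $O(m)$, so
$$c\,r(T)/\sqrt m\le\omega(T)\le C\,r(T).\tag{5}$$
Multiplying each element of $T$ by its own scalar of modulus at most $C$ increases $\omega$ by at most a factor $C$. There are only polynomially many layers and classes, so we intersect w.o.p. events freely.

We use the following standard facts (Vershynin, 2018; for (G4), Liaw et al., 2017).

- **(G1) Sudakov–Fernique.** If $F$ is $C$-Lipschitz and $F(0)=0$, then $\omega(F(T))\le2C\omega(T)$.
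- **(G2) Sudakov.** The set $T$ contains a $\delta$-net of size at most $\exp(Cm\,\omega(T)^2/\delta^2)$.
- **(G3) Chevet–Gordon and concentration.** For a standard Gaussian matrix $G$, with probability at least $1-e^{-\tau^2/2}$,
$$\sup_{u\in T,\,x\in T'}|\langle uG,x\rangle|\le\sqrt m\,\big(r(T)\omega(T')+r(T')\omega(T)\big)+\tau\,r(T)r(T').$$
- **(G4) Matrix deviation.** For a normalized Gaussian $G$ with $\Theta(m)$ columns, w.o.p. $\|G\|\le C$ and $\sup_{u\in T}\big||uG|-|u|\big|\le C(\omega(T)+\epsilon_d\,r(T))$.
- **(G5)** A set $T$ of $n$ points has width at most $Cr(T)\sqrt{\log(2n)/m}$. The unit vectors in $\mathbb R^N$ with at most $qN$ nonzero entries have width at most $C\Phi(q)$.

Let $T$ be a fixed set of pairs $(x,u)$, and let $G$ be as in (G4). Expanding the square and applying (G3) and (G4) gives, w.o.p.,
$$\sup_T\big||x+uG|^2-|x|^2-|u|^2\big|\le Cr(T)\big(\omega(T)+\epsilon_d\,r(T)\big).\tag{6}$$

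### A.2 Proofs of Lemmas 2 and 3

Drop the layer index. For $\mathbf z=(z_0,\dots,z_h)$, put
$$\Lambda\mathbf z=\Big(z_0+\sum_kz_kW_k\Big)J,\qquad\|\mathbf z\|_*^2=(1+b)\Big(|z_0|^2+\frac ah\sum_k|z_k|^2\Big).$$
We claim that for each set $T$ of tuples determined by earlier blocks, w.o.p.,
$$\sup_T\big||\Lambda\mathbf z|^2-\|\mathbf z\|_*^2\big|\le Cr(T)\big(\omega(T)+\epsilon_d\,r(T)\big).\tag{7}$$

Apply (6) successively to the $V_k$, the stacked $O_k$, $U$ and $U'$. Each intermediate set is an image of $T$ under a linear map of bounded norm, so its radius and width grow by at most a constant factor.

Only the step for $U$ needs comment, because $U$ also determines the active set $S=\{j:(\bar uU)_j>0\}$. Condition on $\bar uU$. W.o.p.,
$$|S|=(1+O(\epsilon_d))N/2,\qquad|(\bar uU)_S|^2=(1+O(\epsilon_d))|\bar u|^2/2.$$
For $\xi=\alpha\bar u+\xi^\perp$ with $\xi^\perp\perp\bar u$,
$$\sqrt2(\xi U)_S=\sqrt2\,\alpha(\bar uU)_S+\sqrt2(\xi^\perp U)_S.$$
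The restriction of $U$ to $\bar u^\perp$ is still Gaussian, so (6) applies to this sum. This proves (7).

**Proof of Lemma 2.** Since $f(\bar u)=\Lambda(\bar x,\dots,\bar x)$, (7) gives
$$|f(\bar u)|^2=(1+a)(1+b)(1+O(\epsilon_d)).$$
A tuple $\mathbf z$ in $(\bar x^\perp)^{h+1}$ is orthogonal to $(\bar x,\dots,\bar x)$. By polarization, the component of $\Lambda\mathbf z$ along $f(\bar u)$ is $O(\epsilon_d)\|\mathbf z\|_*$. Hence, for a fixed such tuple, w.o.p.,
$$\Big|\sum_{k=0}^hz_kB_{l,k}\Big|^2=(1+O(\epsilon_d))\,\frac{|z_0|^2+(at^2/h)\sum_{k\ge1}|z_k|^2}{1+a}.\tag{8}$$
Split a class according to the last entry of its paths. The prefixes in each nonempty part form one class. Thus (8) shows that $|zM_\gamma|^2$ obeys the same recursion as $\theta_\gamma^2|z|^2$, up to a factor $1+O(\epsilon_d)$ per layer. As $\epsilon_d\log d\to0$, the first assertion follows. Taking all $z_k$ equal in (8) gives the second. ∎

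**Proof of Lemma 3.** The Frobenius bound is Lemma 2 applied to an orthonormal basis of $\bar x_s^\perp$.

Let $Q$ be orthogonal with $\bar x_sQ=\bar x_s$. In every later block, replace $(V,O,U,U')$ by $(Q^\top V,OQ,Q^\top U,U'Q)$. This preserves the conditional law of the weights and sends $M$ to $Q^\top MQ$.

Hence, for an independent standard Gaussian column $G$, the direction of $MG$ is uniform on the sphere of $\bar x_s^\perp$ and independent of $(|MG|,\|M\|_F)$. For a uniform direction $e$, we have $\mathbb E\sup_T|\langle x,e\rangle|\le C\omega(T)$. Since $\mathbb E_G|MG|\le\|M\|_F$, the lemma follows. ∎

### A.3 Proof of Lemma 4

Assume $D>0$. We work on the event that all weight matrices have bounded norm and that $|\bar u|,|f(\bar u)|\in[1/2,C]$.

**Reduction to the ReLU remainder.** We have $x(z)=\bar x+z-\alpha(\bar x+z)$ with $0\le\alpha\le D^2/2$. By (5), the last terms form a set of radius at most $D^2$ and width at most $CDw$. So the attention output is $\bar u+\xi$, where
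$$\xi=\zeta+e,\qquad\zeta=z_0+t\sum_kz_kW_k,\qquad z_k\in\operatorname{conv}Z.$$
Here $e$ ranges over a set of radius at most $CD^2$ and width at most $CDw$. The set $\Xi$ of all $\xi$ has radius at most $CD$ and width at most $Cw$, and is independent of $U,U'$.

Write $f(\bar u+\xi)=f(\bar u)+\xi J+\sqrt{2b}\,\Gamma(\xi)U'$. Then $\Gamma(\xi)_j$ is a 1-Lipschitz function of $(\xi U)_j$, and it vanishes when $|(\xi U)_j|\le|(\bar uU)_j|$.

The component of $f(\bar u+\xi)$ along $\bar x_l$ is $|f(\bar u)|+O(D)>0$. The new coordinate is therefore
$$z^+=(1+O(D))\big(\zeta J+eJ+\sqrt{2b}\,\Gamma(\xi)U'\big)\Pi_l\big/|f(\bar u)|.$$
Consequently,
$$r(\mathcal E)\le CD^2+Cr(\Gamma(\Xi)),\qquad\omega(\mathcal E)\le CDw+C\omega(\Gamma(\Xi)).\tag{9}$$
By (7), the linear part $\zeta J\Pi_l/|f(\bar u)|$ has norm at most $\rho D+C\tilde w$, where $\tilde w=w+\epsilon_dD$.

Homogeneity gives $\Gamma(\alpha\bar u+\xi^\perp)=(1+\alpha)\Gamma(\xi^\perp/(1+\alpha))$, and on $\Xi$ we have $\alpha=O(D)$. At the cost of constant factors, we may assume $\Xi\perp\bar u$.

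**Sparse restrictions.** Apply (G3) to $\Xi$ and the unit vectors supported on a set $S$, with $\tau=C\sqrt N\,\Phi(|S|/N)+\log d$. A union bound gives, w.o.p., for all $S$ and all $\xi\in\Xi$,
$$|(\xi U)_S|\le C\big(\tilde w+D\,\Phi(|S|/N)\big).\tag{10}$$
Put $\beta=D^{1/4}$ and $S_0=\{j:\sqrt N|(\bar uU)_j|\le\beta\}$. We split $\Gamma$ into its coordinates inside and outside $S_0$.

**Coordinates in $S_0$.** We have $\mathbb E|S_0|\le C\beta N$, and w.o.p. $|S_0|\le C(\beta+\epsilon_d)N$. By (10) and $\Phi(q)\le Cq^{0.45}$, this part has radius at most $Cw+\eta(D)D$.

By (G1), its width is at most twice that of $\{(\xi U)_{S_0}:\xi\in\Xi\}$. Conditionally on $\bar uU$, the latter width has mean at most $\sqrt{|S_0|/N}\,\omega(\Xi)$. The expected width of this part is thus at most $CD^{1/8}w$.

**Coordinates outside $S_0$.** These vanish unless $\sqrt N|(\xi U)_j|>\beta$. If $qN$ coordinates exceed this level, (10) gives
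$$\beta\sqrt q\le C\tilde w+CD\sqrt{q\log(e/q)}.$$
When $q\ge e^{-D^{-5/4}}$, the last term is at most $CD^{3/8}\sqrt q\le\beta\sqrt q/2$. Hence
$$q\le q_0:=\max\{C\tilde w^2/\sqrt D,\ e^{-D^{-5/4}}\}\le CD^{3/2}.$$
By (10), this part has radius at most $C(\tilde w+D\Phi(q_0))$. By (G5), its width is at most
$$C\Phi(q_0)\big(\tilde w+D\Phi(q_0)\big)\le C\big(\Phi(q_0)w+D\Phi(q_0)^2+D\epsilon_d^2\big).$$
Since $\Phi(q)\le Cq^{3/8}$,
$$\Phi(q_0)\le CD^{9/16},\qquad D\Phi(q_0)^2\le CD^{5/8}\tilde w^{3/2}+CDe^{-\frac34D^{-5/4}}.$$
Finally, (5) gives $\tilde w^{3/2}\le Cw$ and $D\epsilon_d^2\le d^{-1/5}w$. Substituting in (9) proves (3) and (4) when $D_0$ is small. ∎

### A.4 Proofs of Lemma 5 and Theorem 1

The map $\psi$ is increasing and 1-Lipschitz, with $\psi(0)>0$. Choose $c_0\in(0,(1+a)^{-1/2})$ such that $\psi(-\sqrt{1+a}\,c_0)>0$.

**Proof of Lemma 5.** An attention output has the form $u=x+\sum_ky_kW_k$, with $x\in R$ and $y_k\in\operatorname{conv}R$. Fix such a tuple and a small $\delta>0$. Apply Bernstein's inequality to each Gaussian matrix in turn. With probability at least $1-Ce^{-cm\delta^2}$, the following hold up to errors $O(\delta)$:
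$$|u|^2=1+\frac ah\sum_k|y_k|^2,\qquad|\bar u|^2=1+a,$$
$$\langle u,\bar u\rangle=\langle x,\bar x\rangle+\frac ah\sum_k\langle y_k,\bar x\rangle,$$
$$|f(u)|^2=(1+b)|u|^2,\qquad\cos(f(u),f(\bar u))=\psi(\cos(u,\bar u)).\tag{11}$$
The last identity uses the arc-cosine kernel of Cho and Saul (2009).

By (G2), the tuples have a net of mesh $O(\sqrt{\omega(R)})$ and size $e^{Cm\omega(R)}$. Take $\delta$ to be a large multiple of $\sqrt{\omega(R)}$. The union bound fails with probability at most $Ce^{-cm\omega(R)}\le Ce^{-c\sqrt m}$. W.o.p. the unnormalized block is $C$-Lipschitz, so the estimates extend to every tuple.

Up to these errors, $\langle u,\bar u\rangle\ge(1+a)\kappa$ and $1\le|u|^2\le1+a$. This gives the cosine bound. It also shows that the final normalization multiplies by bounded scalars, so (G1) gives the width bound. ∎

We record a consequence. Since $1-\psi(1-y)\le y-cy^{3/2}$ on $[0,1]$, we have $1-\psi^{\circ l}(0)\le C/l^2$. By the choice of $c_0$, all cosines with the reference are nonnegative after one block. Therefore, as long as the preceding token sets have width at most $d^{-c}$ and $l\le K\log d$, Lemma 5 yields
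$$|x-\bar x_l|\le C/l\qquad\text{for all tokens }x\text{ at layer }l.\tag{12}$$

**Proof of Theorem 1.** Condition on the independent randomness. The actual tokens at layer $l$, together with $\bar x_l$, form an $\mathcal F_l$-measurable set of polynomial size. Its width is $O(\epsilon_d)$ by (G5), so (12) holds throughout.

From layer $s=\lfloor(\log d)^{0.95}\rfloor$ on, the coordinates have radius $D_l=o(1)$ and width $O(\epsilon_d)D_l$. By (3), $D_l\le(\rho+o(1))D_{l-1}$. As $\rho^{-s}=d^{o(1)}$, the theorem follows. ∎

### A.5 Proof of Theorem 6

Let $R_l$ be the set of all tokens reachable at layer $l$, over all sentences and all admissible matrices in the family. It is $\mathcal F_l$-measurable and contains $\bar x_l$. Whenever they are defined, let $Z_l$ be its coordinate set, $D_l=r(Z_l)$, $\omega_l=\omega(Z_l)$, and let $\mathcal E_l$ be the remainder set of Lemma 4 for $Z_{l-1}$.

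**A recursion for the width.** Expanding (2) from a layer $s$ gives
$$\mathbf Z_l=\sum_\gamma P_\gamma\mathbf Z_sM_\gamma^{s,l}+\sum_{k=s+1}^l\sum_\gamma P_\gamma\mathbf E_kM_\gamma^{k,l}.\tag{13}$$
Here $P_\gamma$ is the product of stochastic matrices common to the paths in $\gamma$. Hence
$$Z_l\subset\sum_\gamma\operatorname{conv}(Z_s)M_\gamma^{s,l}+\sum_{k=s+1}^l\sum_\gamma\operatorname{conv}(\mathcal E_k)M_\gamma^{k,l}.$$

Fix deterministic thresholds $\hat D_k\le D_0$. Let $\mathcal G_l\in\mathcal F_l$ be the event that:

- $D_k\le\hat D_k$ and $\mathcal A_{k+1}$ hold for $s\le k<l$;
- the Frobenius bounds of Lemma 3 hold for all classes between layers in $[s,l]$.

These events decrease with $l$. Put $w_l=\mathbb E[\omega_l1_{\mathcal G_l}\mid\mathcal F_s]$. Apply subadditivity, then Lemma 3 conditionally on $\mathcal F_k$, then (4). This gives
$$w_l\le CS_{l-s}\,\omega_s+C\sum_{k=s}^{l-1}S_{l-k-1}\Big(\eta(\hat D_k)w_k+\hat D_ke^{-\hat D_k^{-6/5}}\Big).\tag{14}$$

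**Early layers.** Assume $\varepsilon<1/2$ and take $s=\lfloor(\log d)^{0.95}\rfloor$. By (G5) and Lemma 5, w.o.p.
$$\omega(R_l)\le C^{l+1}\epsilon_d=d^{-1/2+o(1)}\qquad(l\le s).$$
Thus (12) holds up to layer $s$. In particular, $D_s\le C/s$ and $\omega_s\le A$ for a deterministic $A=d^{-1/2+o(1)}$. Both claims hold for $L\le s$, since then $d^\varepsilon\rho^L\ge2$.

**Later layers.** Set $\hat D_k=(\log d)^{-0.9}$. Then $\eta(\hat D_k)\to0$, and the exponential term in (14) is smaller than every power of $1/d$.

Fix $v'>v$ with $(v'/v)^{K\log d}\le d^{\varepsilon/4}$. Since $\sum_rS_r(v')^{-r}<\infty$, induction in (14) gives $w_l\le CA(v')^{l-s}$. By Markov's inequality, with probability tending to one,
$$\omega_l1_{\mathcal G_l}\le d^{\varepsilon/2}v^l/\sqrt d\qquad(s\le l\le K\log d).\tag{15}$$

Consider the layers with $v^l\le d^{1/2-\varepsilon}$. They form an initial interval, on which the right side of (15) is at most $d^{-\varepsilon/2}$. Also $\omega(R_l)\le\omega_l+m^{-1/2}$. So on $\mathcal G_l$, estimate (12) applies and gives $D_l\le C/s\le\hat D_l$. Outside an event of vanishing probability, induction now establishes $\mathcal G_l$ throughout this interval. This proves $\Delta_l\le C/l$ there.

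Next iterate (3), using (15) and $\rho\le v$:
$$D_l\le(\rho+o(1))^{l-s}+C\sum_{k=s}^{l-1}(\rho+o(1))^{l-k-1}\omega_k\le d^{\varepsilon/2+o(1)}\max\{\rho^l,\ v^l/\sqrt d\}.$$
Outside the interval, $\Delta_l\le2\le d^{2\varepsilon}v^l/\sqrt d$ trivially. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### A.6 Proof of Theorem 7

**Proposition 8.** *Suppose $v>\rho$, and fix $\varepsilon,K>0$. There are $c_1,c_2>0$ such that the following holds for large $d$. Assume*
$$\varepsilon\log d\le L\le K\log d,\qquad d^{-K}\le|z|\le d^{-\varepsilon},\qquad\mu:=|z|S_L/\sqrt m\le c_1.$$
*With probability at least $1-\varepsilon$, for every test sentence and labelling, the construction of Section 6.1 gives $|z_i^L|\le1$ and $\ell_i\langle z_i^L,g\rangle\ge c_2\mu$ for all free $i$.*

**Proof.** Use the sets of Section A.5 for the vocabulary $\{\bar x_0,x(z)\}$, with $s=0$. Put
$$\mu_l=|z|S_l/\sqrt m,\qquad b_l=(L-l+1)^2,\qquad\hat D_l=d^{-\varepsilon/2}+Hb_l\mu_l,$$
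where the constant $H$ is chosen below. The formulas for $S_r$ imply, for $k\le l$,
$$\mu_k\le Cv^{k-l}\mu_l,\qquad S_{l-k}\,\mu_k\le C(l-k+1)\mu_l.\tag{16}$$

*Step 1: the remainders are summable.* Define
$$\eta_k=\eta(\hat D_k)+2Hb_k\hat D_k,\qquad\Theta=\sum_{k=0}^L(L-k+1)\eta_k.$$
If $v\le1$, every $\hat D_k$ is polynomially small and $\Theta=o(1)$. If $v>1$, then $\mu_k\le Cc_1v^{k-L}$, so
$$\Theta\le o(1)+C(Hc_1)^{1/9}+CH^2c_1.$$
Given $H$, we can thus make $\Theta$ as small as we wish by decreasing $c_1$. This also ensures $\hat D_k\le D_0$.

We further have
$$\hat D_ke^{-\hat D_k^{-6/5}}\le\eta_k\mu_k.$$
Indeed, if $Hb_k\mu_k\le d^{-\varepsilon/2}$, the left side is superpolynomially small, whereas $\eta_k\mu_k\ge d^{-O(1)}$. Otherwise it is at most $\hat D_k^2\le2Hb_k\mu_k\hat D_k$.

Since $\omega_0\le\mu_0$, induction in (14) using (16) gives $w_l\le C_1\mu_l$ once $\Theta$ is small. The constant $C_1$ does not depend on $H$. The sum in (14) is then at most $C\Theta\mu_l$.

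*Step 2: the thresholds hold.* By Markov's inequality and $\sum_lb_l^{-1}<2$, with probability at least $1-\varepsilon/4$,
$$\omega_l1_{\mathcal G_l}\le(8C_1/\varepsilon)\,b_l\mu_l\qquad(l\le L).$$
Iterate (3) on this event and $\mathcal G_l$. For small $\Theta$, the factors $1+\eta(\hat D_k)/\rho$ have product at most 2. Therefore
$$D_l\le2|z|+\frac C\varepsilon\sum_{k<l}\rho^{l-k-1}b_k\mu_k\le2|z|+\frac{C_2}\varepsilon\,b_l\mu_l.$$
The last step uses (16), $b_k\le b_l(l-k+1)^2$ and $\rho<v$. Choose $H=C_2/\varepsilon$. Then $D_l\le\hat D_l$, and induction gives $\mathcal G_L$ and $D_L\le1$ with probability at least $1-\varepsilon/4-o(1)$.

*Step 3: the aligned term is large.* Put $X=\sum_\gamma|a_\gamma|$. By the routing and assignment, the first sum in (13) contributes at least
$$\tfrac12X-\tfrac12\Big|\sum_\gamma a_\gamma\Big|-|a_\varnothing|\tag{17}$$
to $\ell_i\langle z_i^L,g\rangle$, for every free token $i$.

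Given the weights, $a_\gamma$ is a centered Gaussian. By Lemma 2, its standard deviation is $(1+o(1))\theta_\gamma|z|/\sqrt m$ w.o.p. With $\delta=\varepsilon/8$, it follows that
$$\Pr\big(|a_\gamma|<\delta\theta_\gamma|z|/\sqrt m\big)\le\delta.$$
By Markov's inequality, with probability at least $1-2\delta$, such classes carry at most half of $S_L=\sum_\gamma\theta_\gamma$. On that event, $X\ge\delta\mu/2$.

By Lemma 2, the two subtracted terms in (17) are $O(\rho^L|z|/\sqrt m)$ in probability. This is $o(\mu)$, because $v>\rho$ and $L\to\infty$.

*Step 4: the remainders do not cancel it.* Uniformly over sentences, graphs and tokens, the second sum in (13) changes the score by at most
$$Y=\sum_{k=1}^L\sum_\gamma\sup_{e\in\mathcal E_k}|\langle eM_\gamma^{k,L},g\rangle|.$$
Averaging over $g$ turns each supremum into a width. The derivation of (14) and Step 1 therefore give $\mathbb E[Y1_{\mathcal G_L}]\le C\Theta\mu$. Decrease $c_1$ until
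$$\Pr(Y1_{\mathcal G_L}>\delta\mu/16)\le\varepsilon/4.$$
Combining the steps proves the proposition with $c_2=\delta/8$. ∎

**Proof of Theorem 7(a).** First suppose $\rho^L\ge v^L/\sqrt d$. Take the sentence $(\bar x_0,x(z))$ with $|z|=d^{-\varepsilon/2}$, and all $P^{l,k}=I$. Apply (8) and Lemma 4 to the actual set $\{0,z^l\}$, whose width is at most $|z^l|/\sqrt m$. Inductively, w.o.p.,
$$|z^{l+1}|=(\rho+O(d^{-c}))|z^l|.$$
Thus $|z^L|=(1+o(1))\rho^L|z|$, as required.

Otherwise $v>\rho$. Apply Proposition 8, with adjusted $\varepsilon$ and $K$, to $|z|=\min\{d^{-\varepsilon/2},\,c_1\sqrt m/S_L\}$ and two oppositely labelled free tokens. W.o.p. $|g|\le2$, and $z\mapsto x(z)$ is bi-Lipschitz on the unit ball. Hence
$$\Delta_L\ge c\mu\ge d^{-\varepsilon}\min\{1,\ v^L/\sqrt d\}.\qquad∎$$

**Proof of Theorem 7(b).** Here $v>1\ge\rho$ and $S_L\ge c\,d^{(1+\varepsilon)/2}$. Choose $|z|=c_1\sqrt m/S_L$, which lies between $d^{-O(1)}$ and $d^{-\varepsilon/3}$. Proposition 8, again with adjusted parameters, applies with $\mu=c_1$. Since $\langle\bar x_L,g\rangle\to0$ in probability,
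$$\ell_i\langle x_i^L,g\rangle\ge(c_1c_2-o(1))/\sqrt2.\qquad∎$$

**Proof of Theorem 7(c).** Begin with layers in which every token attends only to token 1. Copies of the same word remain equal. By the estimates in (11), the cosine between the two words evolves, up to $o(1)$ per layer, by
$$\kappa\mapsto\psi\Big(\frac{\kappa+a}{1+a}\Big).$$
This iteration stays below one and tends to one. After a constant number $s_0$ of layers, the second word therefore has a coordinate $z^{s_0}$ whose norm is bounded below, and is smaller than any prescribed constant. From then on, (8) and Lemma 4 give, w.o.p.,
$$c\le|z^{l+1}|/|z^l|\le1-c,$$
since the linear factor is $(1+a)^{-1/2}$.

Put $Q_l=|z^l|S_{L-l}/\sqrt m$. Then $Q_{s_0}\ge c\,d^{\varepsilon/2}$, $Q_{l+1}\ge cQ_l$ and $Q_L\le m^{-1/2}$. Stop at the first $s\ge s_0$ with $Q_s\le c_1$. At this stopping time,
$$Q_s\ge cc_1,\qquad s\ge c'\log d,\qquad d^{-O(1)}\le|z^s|\le d^{-c''}.$$
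Also $S_{L-s}\ge cc_1\sqrt m$, so $L-s\ge c'\log d$. For large $d$, the constants $c',c''$ can be chosen independently of $c_1$.

The later blocks and $g$ are independent of $\mathcal F_s$. Apply Proposition 8 to them, with words $\bar x_s$ and $x(z^s)$, and conclude as in (b). ∎
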